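\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Two-sided Platforms\\ with Participation Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a two-sided platform, viewers attract providers and providers attract viewers. The main theorem of Kiyohara, Yao, and Dean (2025) asserts that the resulting population game always has a Nash equilibrium, and that slowly reacting populations always converge to one. Both assertions are false as printed, so we correct the theorem and give elementary proofs of the corrected statements. When populations are bounded, a monotone iteration produces an equilibrium. For heterogeneous population effects with positive continuous slopes, and small comparable reaction rates, the dynamics converge from almost every initial population. The proof uses only products of positive matrices and the fundamental theorem of calculus. An explicit platform shows that ``almost'' cannot be removed. For viewer-independent effects, one potential function gives convergence from every initial population, for almost every base utility.
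\end{abstract}

\section{Introduction}

A recommendation policy affects who takes part in a platform. Viewers come when they are satisfied, providers come when they are seen, and a larger pool of providers satisfies viewers better. \citet{kyd} model this loop as a game among population groups. Their Theorem~1 makes two claims for all response functions with bounded derivatives: (1) a Nash equilibrium (NE) exists, possibly not uniquely, and (2) the populations always converge to an NE if their reaction rates lie below a constant determined by the game. Two examples show that these claims need amending.

\begin{example}[Runaway growth]\label{ex:runaway}
Take one viewer group of size $x$ and one provider group of size $y$. Let the base utility be $1$ and let every response function be the identity. An NE must satisfy $x=1+y$ and $y=x$, so there is none.
\end{example}

\begin{example}[A ring of genres]\label{ex:ring}
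Arrange four genres in a ring. Each audience mostly watches its own genre, but benefits most from growth in the next. The populations can then remain bounded and yet never settle, however slowly they react (Proposition~\ref{prop:ring}).
\end{example}

Hence the printed statement has no proof at full strength. In its place, \textbf{we prove corrected versions by short, direct arguments}. The main idea is to compare an orbit's step with its sensitivity to the initial population. If all groups ever move in the same direction, the orbit is monotone from then on. Otherwise, gains and losses cancel, and the step becomes exponentially small relative to the sensitivity. The sensitivity is bounded on average, because it is the derivative of a bounded increasing map. Almost every orbit therefore converges.

This paper contributes the following.
\begin{itemize}
\item An exact condition for an NE to exist, proved without a fixed-point theorem.
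\item A self-contained proof of convergence from almost every start under heterogeneous population effects, and a counterexample to convergence from every start.
\item A convergence result for every start, with an explicit bound on the rates, under viewer-independent population effects.
\end{itemize}

\section{The viewer-provider model}

There are $K$ viewer groups and $L$ provider groups. Their populations form a vector $\lambda=(x,y)\in\RR_{\ge0}^n$, where $n=K+L$. The policy $\pi$ is a nonnegative $K\times L$ matrix whose rows sum to one. Given base utilities $B=(b_{k,l})$ and population effects $f_{k,l}$, satisfaction and exposure are
\[
s_k=\sum_l\pi_{k,l}\bigl(b_{k,l}+f_{k,l}(y_l)\bigr),\qquad e_l=\sum_k\pi_{k,l}x_k .
\]
Inequalities and absolute values of vectors and matrices are taken entrywise.

\subsection{Population dynamics}

Let $g_k,h_l:\RR\to\RR_{\ge0}$ be the reference functions, which \citet{kyd} write as $\bar\lambda_k,\bar\lambda_l$. As in their model, $f_{k,l},g_k,h_l$ are nondecreasing with bounded slopes: all are $D$-Lipschitz for some $D\ge1$. Put
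\[
\Phi(\lambda)=\bigl(g_1(s_1),\dots,g_K(s_K),h_1(e_1),\dots,h_L(e_L)\bigr).
\]
For rates $\eta_i\in(0,1]$ and $H=\operatorname{diag}(\eta_1,\dots,\eta_n)$, the dynamics are
\begin{equation}\label{eq:dyn}
\lambda_{t+1}=S(\lambda_t),\qquad S(\lambda)=(I-H)\lambda+H\Phi(\lambda).
\end{equation}
The map $S$ is continuous and order-preserving. We call $d_t=\lambda_{t+1}-\lambda_t$ the \emph{step}. A step is \emph{mixed} if it has both a positive and a negative entry.

\subsection{The associated game}

Group $i$ chooses $\lambda_i\ge0$ and receives $\lambda_i\Phi_i(\lambda)-\lambda_i^2/2$.

\begin{observation}\label{obs}
The NEs are exactly the fixed points of $S$, so the limit of a convergent orbit is an NE. A bounded orbit converges if any one of its steps is not mixed.
\end{observation}

Indeed, $\Phi_i$ does not depend on $\lambda_i$, so it is the unique best response of group $i$. Also, the inequality $\lambda_t\le\lambda_{t+1}$, or its reverse, persists under $S$.

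\section{Existence and convergence}

We begin with the general model: \textbf{\textit{do the populations settle when the population effects are heterogeneous?}} Proofs are collected in Appendix~\ref{app}.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item An NE \textbf{exists} if and only if $\Phi(z)\le z$ for some $z\ge0$. This holds whenever the reference functions are bounded. The NE need not be unique.
\item Suppose that the reference functions are bounded, and that all $f_{k,l},g_k,h_l$ have continuous positive derivatives. For each $\kappa\ge1$ there is $\eta^*>0$, depending only on the game and $\kappa$, with the following property. If all rates lie in $[\eta/\kappa,\eta]$ for some $\eta\le\eta^*$, the dynamics \textbf{converge to} an NE from Lebesgue-almost every initial population.
\end{enumerate}
\end{theorem}

The theorem allows any policy and any base utilities. It needs no concavity, and the equilibria may form a continuum. Example~\ref{ex:runaway} shows that boundedness cannot be dropped, and Example~\ref{ex:ring} does the same for ``almost''. The rates must also be restricted (Appendix~\ref{app:exist}). Part~2 falls short of the printed claim in two further ways, which we do not show to be necessary: it assumes continuous positive derivatives, and its threshold depends on the ratio $\kappa$ between rates.

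The original argument has a gap in each part. For existence, it truncates the strategy sets and applies the theorem of \citet{rosen}. However, the level at which one group can be truncated grows with the other populations. For convergence, it invokes a local stability criterion at a fixed point, which does not control orbits that start far away.

\section{When does every orbit converge?}

We next ask: \textbf{\textit{when can the exceptional starts be ruled out?}} The convergence argument of \citet{kyd} writes the population effect as $f_l$, with no dependence on the viewer group. In that case we need neither extra regularity nor comparable rates.

\begin{theorem}[Viewer-independent effects]\label{thm:every}
Suppose that the reference functions are bounded, that $f_{k,l}=f_l$, and that every rate is at most $1/(1+KD^2)$. Then every limit point of every orbit is an NE. If there are finitely many NEs, every orbit converges to one of them. For fixed $\pi,f,g,h$, the number of NEs is finite for almost every $B$.
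\end{theorem}

For the remaining null set of matrices $B$, we claim only convergence to the set of NEs. Once the effects depend on the viewer group, even that conclusion can fail.

\begin{proposition}\label{prop:ring}
There is a game with $K=L=4$, whose functions are smooth and satisfy the assumptions of Theorem~\ref{thm:main}(2), such that for every common rate $\eta\in(0,1/5)$ some orbit does not converge to the set of NEs.
\end{proposition}

The example reproduces a negative feedback loop on an invariant subspace where opposite genres deviate from equilibrium in opposite directions. This subspace has measure zero, so there is no conflict with Theorem~\ref{thm:main}.

\section{Related work}

\textbf{Games with strategic complements.}\quad
Finding an equilibrium by monotone iteration is classical \citep{topkis,mr}, and Theorem~\ref{thm:main}(1) is an instance of that method. \citet{smale} showed that order structure allows complicated dynamics on thin invariant sets. A recent preprint \citep{cbr} gives periodic continuous-time best-response trajectories in games with strategic complements and four or more players. Proposition~\ref{prop:ring} exhibits nonconvergence in discrete time and within the special form of the platform model, where one matrix $\pi$ governs both directions of influence.

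\medskip\noindent\textbf{Generic convergence in monotone systems.}\quad
This is the work closest to Theorem~\ref{thm:main}(2). \citet{hirsch} proved that almost every bounded trajectory of an irreducible cooperative flow approaches the set of equilibria. For smooth strongly monotone maps, typical orbits converge to \emph{cycles}, in the topological sense \citep{pt} and in the measure-theoretic sense \citep{wyz}. \citet{hp} and \citet{wy} bound the periods of stable cycles and study perturbations. Our statement may well be derivable from that theory; what we offer is a direct proof that uses none of it. The cancellation step is the familiar contraction by positive matrices \citep{birkhoff}, and it plays the role that exponential separation plays for Pol\'a\v{c}ik and Tere\v{s}\v{c}\'ak. \citet{sontag} also uses this contraction to explain why cooperative flows behave one-dimensionally. We combine it with an integral bound on the sensitivity and a comparison of secants with derivatives. For general cooperative flows without irreducibility, convergence can fail on an open set of starts \citep{sw}, which motivates our positivity assumption.

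\medskip\noindent\textbf{Energy functions.}\quad
The potential behind Theorem~\ref{thm:every} adapts the neural-network energies of \citet{cg}, \citet{hopfield} and, for two layers, \citet{kosko}. \citet{mw} use such an energy for parallel updates in discrete time.

\section{Conclusion}

Bounded slopes and slow reactions alone guarantee neither an equilibrium nor convergence on a two-sided platform. With bounded populations, existence follows from monotonicity, and the two convergence results above follow from elementary estimates. We leave open whether the threshold in Theorem~\ref{thm:main}(2) can be made independent of $\kappa$.

\appendix
\section{Proofs}\label{app}

When the reference functions are bounded, fix $M$ strictly larger than all their suprema. By Eq.~\eqref{eq:dyn}, $S$ maps $[0,R]^n$ into itself for each $R\ge M$, and every orbit eventually enters $X=[0,M]^n$.

\subsection{Proof of Theorem~\ref{thm:main}(1)}\label{app:exist}

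\textbf{Existence.} If $\Phi(z)\le z$, then $S(z)\le z$, so the orbit of $0$ stays below $z$. Its first step is nonnegative, so it converges to an NE by Observation~\ref{obs}. Conversely, any NE serves as $z$. For bounded reference functions, take $z=M\one$.

\medskip\noindent\textbf{Non-uniqueness.} Let $K=L=1$, $B=0$, $f(y)=y$, and $g(u)=h(u)=1+\tanh(2(u-1))$. The function $g$ has three fixed points $p<1<q$, which give the NEs $(p,p)$, $(1,1)$ and $(q,q)$. \qed

\medskip
In this game with both rates equal to $1$, every orbit starting in the open set $x<1<y$ approaches the cycle $(p,q)\leftrightarrow(q,p)$. So part~2 does need a restriction on the rates.

\subsection{Proof of Theorem~\ref{thm:main}(2)}

Join viewer group $k$ to provider group $l$ when $\pi_{k,l}>0$. The components of this graph evolve independently, so we may assume that it is connected. Let $G$ be its adjacency matrix. By compactness, there are $\alpha,\beta>0$ such that the Jacobian satisfies $\alpha G\le\nabla\Phi\le\beta G$ on $X$. Take $\eta<1$ and put $m=\lceil1/\eta\rceil$.

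\medskip\noindent\textbf{Step 1: in $m$ rounds, every group influences every group.} On $X$,
\[
0\le I+\eta(\alpha G/\kappa-I)\le\nabla S\le I+\eta\beta G .
\]
As $\eta\to0$, the $m$-th powers of the two bounds tend to $e^{\alpha G/\kappa-I}$ and $e^{\beta G}$. Both limits have positive entries, since the graph is connected. By the chain rule, there is $C>1$ such that, for all small $\eta$ and all $\lambda_t\in X$, the entries of
\[
A_t:=\nabla(S^m)(\lambda_t)
\]
lie in $[1/C,C]$. Put $\delta=1/(nC^4)$, which does not depend on $\eta$.

\medskip\noindent\textbf{Step 2: the steps evolve by nearly the same matrices.} We have $d_{t+1}=J_td_t$, where $J_t=\int_0^1\nabla S(\lambda_t+\theta d_t)\,d\theta\ge0$. Use the sup norm and its operator norm, and let $\omega$ be the modulus of continuity of $\nabla\Phi$ on $X$. If $\lambda_t\in X$, then $\|d_t\|\le\eta M$. So $J_t$ and $\nabla S(\lambda_t)$ differ by at most $\eta\,\omega(\eta M)$, and both have norm at most $1+\eta\beta n$. Set $\tilde A_t=J_{t+m-1}\cdots J_t$. Replacing one factor at a time and using $m\eta\le2$ gives
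\[
\|\tilde A_t-A_t\|\le m\eta\,\omega(\eta M)(1+\eta\beta n)^m\le2e^{2\beta n}\omega(\eta M).
\]
Choose $\eta^*<1$ so that, for $\eta\le\eta^*$, Step~1 applies and this bound is at most $\delta/C$. Then, whenever $\lambda_t\in X$,
\begin{equation}\label{eq:secant}
d_{t+m}=\tilde A_td_t,\qquad 0\le\tilde A_t\le(1+\delta)A_t .
\end{equation}

\medskip\noindent\textbf{Step 3: mixed steps cancel.} Define the sensitivity $v_t=\nabla(S^t)(\lambda_0)\one$. It satisfies $v_{t+m}=A_tv_t$, and its entries are positive because $\nabla S\ge(1-\eta)I$ everywhere. Let $t$ be large enough that $\lambda_{t-m}\in X$. Since $v_t=A_{t-m}v_{t-m}$, the entries of $v_t$ are within a factor $C^2$ of one another. The $n$ terms of
\[
v_{t+m,i}=\sum_j(A_t)_{ij}v_{t,j}
\]
are then within a factor $C^4$ of one another, so each is at least $\delta v_{t+m,i}$.

By Observation~\ref{obs}, we need only consider orbits all of whose steps are mixed. Suppose that $|d_t|\le cv_t$, and choose $j_0$ with $d_{t,j_0}<0$. Discarding that term in Eq.~\eqref{eq:secant} gives, for every $i$,
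\[
d_{t+m,i}\le(1+\delta)\,c\sum_{j\ne j_0}(A_t)_{ij}v_{t,j}\le(1+\delta)(1-\delta)\,c\,v_{t+m,i}.
\]
The same argument applies to $-d_t$, so $|d_{t+m}|\le(1-\delta^2)\,c\,v_{t+m}$. Put $\rho=(1-\delta^2)^{1/m}<1$. Induction from $m$ consecutive times gives a constant $r$, depending on the orbit, such that
\begin{equation}\label{eq:decay}
|d_t|\le r\rho^tv_t\qquad\text{for all large }t.
\end{equation}

\medskip\noindent\textbf{Step 4: the sensitivity is bounded on average.} Let $R\ge M$. The map $S^t$ sends $[0,R]^n$ into itself. Integrating each $\partial_j(S^t)_i$ first in the $j$-th variable therefore gives
\[
\int_{[0,R]^n}v_{t,i}\,d\lambda_0\le nR^n\qquad\text{for all }t\text{ and }i.
\]
Thus the nonnegative series $\sum_t\rho^tv_t$ is integrable on each such cube, and so is finite for almost every $\lambda_0$. For these $\lambda_0$, either some step is not mixed, or Eq.~\eqref{eq:decay} gives $\sum_t\|d_t\|<\infty$. In both cases the orbit converges, and its limit is an NE. \qed

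\subsection{Proof of Theorem~\ref{thm:every}}

\textbf{A decreasing potential.} Fix an orbit. It is bounded, so it evaluates $g_k$ and $h_l$ only on a compact interval. Continue these functions with slope $1$ outside that interval. They become nondecreasing $D$-Lipschitz surjections of $\RR$, and so have increasing right inverses $g_k^{-1},h_l^{-1}$. Define
\[
V(x,y)=\sum_k\int_0^{x_k}g_k^{-1}(u)\,du+\sum_l\int_0^{y_l}h_l^{-1}(u)\,df_l(u)-\sum_kx_ks_k .
\]
Write $\Delta$ for the change in one round, with $\Delta f_l=f_l(y_l+\Delta y_l)-f_l(y_l)$. Expanding the last sum gives
\[
\Delta V=\sum_k\int_{x_k}^{x_k+\Delta x_k}\!(g_k^{-1}-s_k)\,du
+\sum_l\int_{y_l}^{y_l+\Delta y_l}\!(h_l^{-1}-e_l)\,df_l
-\sum_{k,l}\pi_{k,l}\,\Delta x_k\,\Delta f_l .
\]
If $\Delta x_k>0$ and $u$ lies in the range of integration, then
\[
g_k(s_k)-u\ge(1/\eta_k-1)\Delta x_k\ge KD^2\Delta x_k,
\]
and hence $s_k-g_k^{-1}(u)\ge KD\,\Delta x_k$. The inequalities reverse if $\Delta x_k<0$. So the $k$-th viewer integral is at most $-KD(\Delta x_k)^2\le-(\Delta x_k)^2$. In the same way, the $l$-th provider integral is at most $-KD\,\Delta y_l\,\Delta f_l\le-K(\Delta f_l)^2$. The rows of $\pi$ sum to $1$ and its columns to at most $K$, so the last sum has absolute value at most $\frac12\sum_k(\Delta x_k)^2+\frac K2\sum_l(\Delta f_l)^2$. Therefore
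\[
\Delta V\le-\tfrac12\sum_k(\Delta x_k)^2 .
\]

\noindent\textbf{Convergence.} Since $V$ is bounded along the orbit, $\Delta x\to0$, and so $\Delta e\to0$. The provider coordinate $i=K+l$ obeys $|d_{t+1,i}|\le(1-\eta_i)|d_{t,i}|+\eta_iD|e_{t+1,l}-e_{t,l}|$, so its step also tends to zero. Thus $S(\lambda_t)-\lambda_t\to0$, and every limit point is an NE. If there are finitely many NEs, the orbit eventually stays in the union of small, separated balls around them. Its steps eventually cannot cross between the balls, so it converges.

\medskip\noindent\textbf{Finitely many NEs.} Return to the original bounded $g,h$, applied coordinatewise. An NE is determined by its satisfaction vector $s$, which solves
\[
\Psi(s):=s-\pi f\bigl(h(\pi^\top g(s))\bigr)=w,\qquad w_k=\sum_l\pi_{k,l}b_{k,l}.
\]
The map $\Psi:\RR^K\to\RR^K$ is Lipschitz. For such a map and any cube $Q$, the area formula \citep[Section~3.3]{eg} states that $\int\#(Q\cap\Psi^{-1}(w))\,dw=\int_Q|\det\nabla\Psi|$, which is finite. Every fiber of $\Psi$ is bounded, because $\Psi(s)-s$ is bounded. Hence almost every fiber is finite. The linear map $B\mapsto w$ is onto, so the exceptional matrices $B$ form a null set. \qed

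\subsection{Proof of Proposition~\ref{prop:ring}}

\textbf{The game.} Take indices modulo $4$. Let $B=0$, $\pi_{k,k}=2/3$ and $\pi_{k,k+1}=1/3$. Let $f_{k,k}(y)=3y/2$, and $f_{k,l}(y)=9y$ for $l\ne k$. Then
\[
s_k=y_k+3y_{k+1},\qquad e_l=(2x_l+x_{l-1})/3 .
\]
Let $g_k$ be smooth, positive and bounded, with $0<g_k'\le1$, and equal to the identity on $[2,6]$. Let $h_l(e)=1+\phi(e-4)$, where $\phi:\RR\to(-\frac12,\frac12)$ is smooth and odd, has $0<\phi'\le1$, and equals the identity near $0$.

Use the coordinates $\xi=x-4\cdot\one$ and $\zeta=y-\one$, and let $(P\zeta)_k=\zeta_{k+1}$. The box $U=[-2,2]^4\times[-\frac12,\frac12]^4$ is invariant. On it the dynamics are given by
\[
T(\xi,\zeta)=(1-\eta)(\xi,\zeta)+\eta\Bigl((I+3P)\zeta,\ \phi\bigl(\tfrac13(2I+P^{-1})\xi\bigr)\Bigr).
\]
Since $\phi$ is odd, $T$ preserves the four-dimensional subspace $W=\{P^2\xi=-\xi,\ P^2\zeta=-\zeta\}$. On $W$ we have $P^{-1}=-P$, so
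\begin{equation}\label{eq:loop}
\tfrac13(2I+P^{-1})(I+3P)=\tfrac53(I+P).
\end{equation}

\noindent\textbf{The only fixed point in $W$ is $0$.} By Eq.~\eqref{eq:loop}, a fixed point satisfies $\zeta_j=\phi(\frac53(\zeta_j+\zeta_{j+1}))$ for all $j$. Choose $k$ maximizing $\zeta_k$. Since $\phi$ is strictly increasing, $\zeta_k\ge\zeta_{k-1}$ implies $\zeta_{k+1}\ge\zeta_{k-1}=-\zeta_{k+1}$. Thus
\[
0\le\zeta_{k+1}=\phi\bigl(\tfrac53(\zeta_{k+1}-\zeta_k)\bigr)\le0 .
\]
This forces $\zeta_{k+1}=\zeta_k=0$, so $\zeta=0$ and $\xi=(I+3P)\zeta=0$.

\medskip\noindent\textbf{Almost no orbit in $W$ converges to $0$.} Near $0$, the restriction $T|_W$ is a linear map $\Lambda=(1-\eta)I+\eta N$. By Eq.~\eqref{eq:loop}, $N^2$ acts as $\frac53(I+P)$ on both $\xi$ and $\zeta$, and $P$ has eigenvalues $\pm\mathrm{i}$ there. Changing the sign of $\zeta$ conjugates $N$ to $-N$. So $N$ has an eigenvalue $\mu$ with $\mu^2=\frac53(1+\mathrm{i})$ and $\operatorname{Re}\mu\ge0$. Since $(\operatorname{Re}\mu)^2\ge\operatorname{Re}(\mu^2)>1$, we get $|1-\eta+\eta\mu|>1$. Hence $E=\{w\in W:\Lambda^tw\to0\}$ is a proper subspace of $W$. Any orbit in $W$ that converges to $0$ eventually lies in $E$.

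The formula for $T$ gives $\|Tw-Tw'\|_\infty\ge(1-5\eta)\|w-w'\|_\infty$. For $\eta<1/5$, the map $T|_W$ thus has a Lipschitz inverse on its image, so preimages of null sets are null. It follows that $\bigcup_t(T|_W)^{-t}(E)$ is null in $W$. Start at any point of $W\cap U$ outside this set. The orbit stays in the compact set $W\cap U$ and does not converge to $0$, the only NE there. It therefore has a limit point that is not an NE. \qed

\end{document}
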